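# Generating Diffusions without Short Observation Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The generative Neural Jump ODE of Crowell, Krach and Teichmann reads the coefficients of an Itô process from predictions over vanishing time steps. It therefore needs training paths with arbitrarily short gaps between observations. We determine which observation times are actually necessary.

For smooth elliptic diffusions with time- and state-dependent coefficients, in any dimension, the answer is a condition on scalar functions of time. The data determine every such diffusion if and only if the constants are the only smooth functions that almost surely take a single value at all observation times of a path. Under this condition, minimizing a prediction loss gives a consistent generator.

On the torus, with gaps bounded below, we prove a dichotomy. If the scalar condition holds with a Hölder estimate, the generated law converges at rate $N^{-1/2+\eta}$ in the number $N$ of paths, for every $\eta>0$. Otherwise no method attains any polynomial rate.

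For example, let observations start at a uniformly random phase and continue with gaps of length $a$ or $b$. The diffusion is determined exactly when $a/b$ is irrational and the horizon is at least $a+b$. It can be learned at a polynomial rate exactly when, in addition, $a/b$ is not a Liouville number.

## 1 Introduction

Let $X=(X_t)_{t\in[0,T]}$ solve the $d$-dimensional SDE
$$
dX_t=\mu_t(X_t)\,dt+\Sigma_t(X_t)^{1/2}\,dW_t \tag{1}
$$
with unknown coefficients. Independent paths of $X$ are recorded, each at finitely many random times $t_1<\dots<t_n$, and the task is to generate new paths. Crowell et al. (2025) do this by training a Neural Jump ODE (NJODE) to predict the next observation. They divide the predicted increment and squared increment by the step size, and use the quotients as coefficients in an Euler scheme.

**The role of short gaps.** A predictor is only trained on gaps that occur in the data. To let the step size tend to zero, Crowell et al. assume that arbitrarily short gaps have positive probability (Assumption 5, in their Section 4). This excludes instruments with a dead time and studies with a minimal interval between visits. Since the coefficients depend on time, one cannot recover them by taking the logarithm of a transition operator. Which observation times, then, contain enough information for a generator?

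**A scalar obstruction.** Call a function $g$ on $[0,T]$ *invisible* if $g(t_1)=\dots=g(t_n)$ almost surely. If $Y$ is a stationary diffusion and $g$ is invisible, then $Y_t$ and $Y_{t+g(t)}$ produce data with the same law. A nonconstant invisible function therefore prevents identification. Our first result is that there is no other obstruction, in any dimension and for any nonlinear dependence on the state.

**From one curve to all diffusions.** Let $P_{s,t}$ and $P'_{s,t}$ be the transition operators of two diffusions. Follow the second until time $t$ and the first afterwards, which gives the operator
$$
G(t):=P'_{0,t}P_{t,T}.
$$
The Chapman–Kolmogorov equation yields, for $s\le t$,
$$
G(t)-G(s)=P'_{0,s}\,(P'_{s,t}-P_{s,t})\,P_{t,T}. \tag{2}
$$
If both diffusions fit the data, every matrix element of $G$ is thus invisible. If all invisible functions are constant, then $G$ is constant. Backward uniqueness for parabolic equations now allows us to cancel the outer factors in (2).

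**Approximating the law of $X$.** This cancellation inverts two heat flows, which suggests logarithmic rates. In fact it costs only an arbitrarily small power of the sample size. The exponent of convergence is either $1/2$ or $0$, and the scalar problem decides which (Theorem 6.2).

**Scope.** We treat smooth Markov coefficients and complete observations. Identification and consistency hold on $\mathbb R^d$ and on the torus, while the rates are proved on the torus. Some restriction on path dependence is unavoidable, because a bounded number of observations cannot identify a general path-dependent drift (Föllmer et al., 2000). Our estimator predicts a richer output than the first two moments, and we do not know whether those two would suffice.

### 1.1 Related Work

NJODEs were introduced by Herrera et al. (2021). The closest work is Crowell et al. (2025), whose convergence theorem requires short gaps and a stability hypothesis on the limit law, and gives no rate. For smooth coefficients, we replace the first requirement by a necessary and sufficient condition and do not need the second.

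Inference without short gaps has mainly been studied for time-homogeneous diffusions, through the spectrum of the transition operator (Hansen and Scheinkman, 1995; Gobet et al., 2004; Chorowski and Trabs, 2016). For multidimensional reversible diffusions with a scalar diffusivity, Nickl (2024) proves identification from one lag. His stability estimate is logarithmic in general and of Hölder type under an eigenfunction condition, which Alberti et al. (2024) remove. With time-dependent coefficients one lag is not enough, and these spectral methods do not apply.

Mohammadi et al. (2024) estimate linear SDEs with time-dependent coefficients from sparse paths, in designs where close pairs of times occur. Guan et al. (2025) identify autonomous gradient diffusions from their marginals. That irregular sampling can remove aliasing goes back to Shapiro and Silverman (1960); see Cho and Sowers (2026) for Koopman operators. We know of no earlier characterization of the designs that identify time-dependent diffusions, nor of the rate dichotomy.

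Several ingredients are classical. The scalar problem is a continuous version of the repeat-sales regression of Bailey et al. (1963). The threshold $a+b$ for functions with two periods is due to Fine and Wilf (1965), and the role of Liouville numbers is familiar from Greenfield and Wallach (1972). The operator $G$ is the interpolation behind Duhamel's formula. Lemma 4.2 is the logarithmic convexity estimate of Agmon and Nirenberg (1967) and Bardos and Tartar (1973). Recovering coefficients from the derivatives of finitely many solutions is an idea from hybrid inverse problems (Bal and Uhlmann, 2013).

### 1.2 Outline of the Work

Section 2 gives the setting and the two conditions on the observation times, and Section 3 defines the estimator. Identification is proved in Section 4 and stability in Section 5. Section 6 derives the guarantees for generation and the lower bound. Section 7 treats concrete observation schemes.

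## 2 Problem Setting

### 2.1 Stochastic Process and Random Observation Times

The state space $E$ is $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We write $\theta=(\mu,\Sigma)$.

**Assumption 1.** The process $X$ solves (1) with an arbitrary initial law $\nu$. The coefficients and all their derivatives are bounded on $[0,T]\times E$, and $\Sigma$ is uniformly positive definite.

A *class* $\mathcal C$ is the set of all $\theta$ with $\Sigma\ge\kappa I$ and $\|\theta\|_{C^m}\le K_m$ for every $m$, where $\kappa>0$ and $(K_m)$ are given. Each class is compact under locally uniform convergence.

**Assumption 2.** The observation framework $(n,t_1,\dots,t_n)$ is independent of $X$, with $0<t_1<\dots<t_n\le T$ and $\mathbb E[n]<\infty$. The data from one path are $(t_k,X_{t_k})_{k\le n}$.

The deterministic start of Crowell et al. is the case where $\nu$ is a point mass. The next assumption is used only for stability and rates.

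**Assumption 3.** We have $E=\mathbb T^d$, all gaps satisfy $t_{k+1}-t_k\ge\delta$, and $\nu\ge c_0\,dx$, for some $\delta,c_0>0$.

### 2.2 Connected and Tame Observation Frameworks

Define a finite measure on pairs of times, and a seminorm on $C^\infty([0,T])$, by
$$
\Gamma(B):=\mathbb E\sum_{k=1}^{n-1}\mathbf 1_B(t_k,t_{k+1}),\qquad
\|g\|_\Gamma^2:=\int|g(t)-g(s)|^2\,\Gamma(ds,dt).
$$
Thus $g$ is invisible exactly when $\|g\|_\Gamma=0$.

**Definition 2.1.** The observation framework is *connected* if every invisible $g\in C^\infty([0,T])$ is constant. It is *tame* if there are $k\in\mathbb N$, $\alpha\in(0,1)$ and $C<\infty$ such that
$$
\|g'\|_\infty\le C\,\|g\|_\Gamma^{\alpha}\,\|g\|_{C^k}^{1-\alpha}\qquad\text{for all }g\in C^\infty([0,T]). \tag{3}
$$

Tame frameworks are connected. Neither condition involves $d$, $\mu$ or $\Sigma$.

### 2.3 Notation and Standard Estimates

We write $\|\cdot\|$ for the norm of $L^2(E)$ and for the operator norm on this space. The Sobolev spaces are $H^m$, and $H^\infty=\bigcap_m H^m$. The generator is $L_t=\mu_t\cdot\nabla+\frac12\Sigma_t:\nabla^2$, and $P^*_{s,t}$ is the $L^2$-adjoint of $P_{s,t}$. Primed operators belong to a second pair $\theta'$, and $D_t:=L'_t-L_t$.

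We use the following standard facts (see Friedman, 1964; Krylov, 2008). All constants are uniform over a class.

* For $m\in\mathbb Z$, the operators $P_{s,t}$ and $P^*_{s,t}$ are bounded and strongly continuous on $H^m$. For $t-s\ge\delta$ they map $H^{-m}$ to $H^m$ with norm at most $C_{m,\delta}$.
* For $f\in H^\infty$, we have $\partial_sP_{s,t}f=-L_sP_{s,t}f$ and $\partial_tP_{s,t}f=P_{s,t}L_tf$ in every $H^m$. Hence $P_{s,t}f$ and $P^*_{s,t}f$ have bounded derivatives of all orders in time and space, and
$$
P'_{s,t}f-P_{s,t}f=\int_s^tP'_{s,\tau}D_\tau P_{\tau,t}f\,d\tau. \tag{4}
$$
* For $s>0$, $X_s$ has a strictly positive density $p_s$. Under Assumption 3, the maximum principle gives $p_s\ge c>0$.

## 3 The Prediction Model for Coefficient Estimation

Put $r=d+2$, and let $\Phi(x)\in H^{-r}$ be the point mass at $x$. The map $\Phi$ is bounded and continuous. On the torus it is a weighted sequence of Fourier features. Under the coefficients $\theta'$, the optimal prediction of $\Phi(X_t)$ given $X_s=x$ is the transition law $F^{\theta'}_{s,t}(x)\in H^{-r}$, characterized by
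$$
\langle F^{\theta'}_{s,t}(x),f\rangle=P'_{s,t}f(x).
$$
The loss of one path is
$$
\ell(\theta'):=\sum_{k=1}^{n-1}\big\|\Phi(X_{t_{k+1}})-F^{\theta'}_{t_k,t_{k+1}}(X_{t_k})\big\|_{H^{-r}}^2 .
$$
Up to normalization, this is the noise-adapted NJODE loss for the output process $\Phi(X)$. As in Crowell et al., training is purely predictive and we do not study the optimization algorithm. Unlike there, the predictor is parametrized by the coefficients, so no difference quotient is taken.

Fix a class $\mathcal C$ containing the true $\theta$. Let $\hat\theta_N\in\mathcal C$ be any measurable choice that minimizes the average of $\ell$ over $N$ independent paths, up to an error $1/N$. By the Markov property and Assumption 2, the excess loss is
$$
R(\theta'):=\mathbb E[\ell(\theta')-\ell(\theta)]
=\iint\big\|F^{\theta'}_{s,t}(x)-F^\theta_{s,t}(x)\big\|_{H^{-r}}^2\,p_s(x)\,dx\,\Gamma(ds,dt). \tag{5}
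$$

## 4 Theoretical Guarantees for Identification

**Theorem 4.1.** *Under Assumption 2, on either state space and in every dimension, the following are equivalent.*

1. *The observation framework is connected.*
2. *Any two diffusions satisfying Assumption 1 whose data have the same law have the same coefficients and the same initial law.*

We prove two lemmas first. One allows transition operators to be cancelled, and the other carries out the reduction to scalar functions.

**Lemma 4.2.** *The operators $P_{s,t}$ and $P^*_{s,t}$ are injective on every $H^{-m}$. For each class and each $\delta>0$, there are $C$ and $\vartheta\in(0,1)$ such that, for $t-s\ge\delta$ and $v\in H^\infty$,*
$$
\|P_{s,t}v\|\le C\|P_{0,t}v\|^\vartheta\|v\|^{1-\vartheta},\qquad
\|P^*_{s,t}v\|\le C\|P^*_{s,T}v\|^\vartheta\|v\|^{1-\vartheta}. \tag{6}
$$

*Proof.* Let $v\ne0$, and let $y(\tau)$ be either $P_{t-\tau,t}v$ or $P^*_{s,s+\tau}v$. In both cases $\dot y=-Ay+b$, where $A=1-\frac12\nabla\cdot\Sigma\nabla$ is evaluated at the appropriate time and $b$ collects the lower-order terms. Assumption 1 gives
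$$
\|b\|^2+|\langle\dot Ay,y\rangle|\le C\langle Ay,y\rangle .
$$
While $y\neq0$, set $\Lambda=\langle Ay,y\rangle/\|y\|^2$. Then
$$
\dot\Lambda\,\|y\|^2=\langle\dot Ay,y\rangle-2\|(A-\Lambda)y\|^2+2\langle(A-\Lambda)y,b\rangle\le C\Lambda\|y\|^2 .
$$
Hence $\Lambda(\tau_2)\le C\Lambda(\tau_1)$ whenever $\tau_1\le\tau_2$. Since $|\langle b,y\rangle|\le C\Lambda^{1/2}\|y\|^2$, we also have
$$
\tfrac12\Lambda-C\le-\frac{d}{d\tau}\log\|y\|\le2\Lambda+C .
$$
In particular, $y$ never vanishes. For $\delta\le\tau_1\le\tau_2$, integration gives
$$
\log\frac{\|y(0)\|}{\|y(\tau_1)\|}\ge c\delta\Lambda(\tau_1)-C,\qquad
\log\frac{\|y(\tau_1)\|}{\|y(\tau_2)\|}\le C\Lambda(\tau_1)+C.
$$
Eliminating $\Lambda(\tau_1)$ yields $\|y(\tau_1)\|^{1+M}\le C\|y(0)\|^M\|y(\tau_2)\|$ for a constant $M$. This is (6) with $\vartheta=1/(1+M)$.

Now let $v\in H^{-m}$ and $P_{s,t}v=0$. For $s<s'<t$, the function $P_{s',t}v$ lies in $H^\infty$ and is mapped to zero by $P_{s,s'}$. It therefore vanishes, and $s'\uparrow t$ gives $v=0$. The adjoint is treated in the same way. ∎

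**Lemma 4.3.** *If the framework is connected and $P'_{s,t}=P_{s,t}$ for $\Gamma$-almost every $(s,t)$, then $\theta'=\theta$.*

*Proof.* For $f\in H^\infty$ and $\varphi\in L^2$, let $g(t)=\langle\varphi,G(t)f\rangle$. With $u(t)=P_{t,T}f$, we have
$$
\frac{d^j}{dt^j}G(t)f=P'_{0,t}(\partial_t+L'_t)^ju(t), \tag{7}
$$
so $g$ is smooth. By (2) it is invisible, and hence constant. As $\varphi$ is arbitrary, the case $j=1$ of (7) gives $P'_{0,t}D_tP_{t,T}f=0$. By Lemma 4.2, $D_tP_{t,T}f=0$.

Fix $(t,x)$ and consider the distribution $\lambda:\psi\mapsto(D_t\psi)(x)$, which lies in $H^{-r}$. We have just shown that $P^*_{t,T}\lambda=0$. Lemma 4.2 gives $\lambda=0$, so the coefficients of $D_t$ vanish at $x$. ∎

*Proof of Theorem 4.1.* Assume (1), and let the data of $X$ and $X'$ have the same law. Condition on the observation times. For $\Gamma$-almost every $(s,t)$, the pairs $(X_s,X_t)$ and $(X'_s,X'_t)$ then have the same law. Since $p_s>0$, this gives $P_{s,t}=P'_{s,t}$, and Lemma 4.3 shows that $\theta=\theta'$.

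Moreover, every open interval contains an observation with positive probability, since otherwise a bump function would be invisible. The marginals of $X$ and $X'$ thus agree on a dense set of times. Letting $t\downarrow0$ gives $\nu=\nu'$.

Conversely, let $g$ be smooth, invisible and nonconstant, scaled so that $\|g'\|_\infty\le\frac12$. Let $(Y_t)_{t\in\mathbb R}$ be a stationary solution of $dY=-\nabla V(Y)\,dt+dW$, with $V(x)=\sqrt{1+|x|^2}$ on $\mathbb R^d$ and $V=0$ on $\mathbb T^d$. The process $X'_t=Y_{t+g(t)}$ satisfies Assumption 1, and its coefficients are those of $Y$ multiplied by $1+g'(t)$. Given the observation times, the times $t_k+g(t_k)$ are a common shift of the $t_k$. By stationarity, $X'$ and $Y$ have the same data law. ∎

**Remark 4.4.** The last example has a random initial state. If linear drifts are admitted, a known deterministic start does not help either. For a small invisible $g$, Brownian scaling shows that $W$ has the same data law as $X'_t=e^{-g(t)/2}W_{te^{g(t)}}$. This process starts at $0$, and has drift $-\frac12g'(t)x$ and diffusion matrix $(1+tg'(t))I$.

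## 5 Stability of the Coefficient Estimates

In this section Assumption 3 holds and a class $\mathcal C$ is fixed. For $\theta,\theta'\in\mathcal C$, put
$$
e(s,t):=\|P'_{s,t}-P_{s,t}\|,\qquad
\varepsilon^2:=\int e(s,t)^2\,\Gamma(ds,dt),\qquad
\rho:=\|\theta'-\theta\|_\infty .
$$

**Theorem 5.1.** *If the framework is tame, then for every $\eta\in(0,1)$ there is $C_\eta$ such that*
$$
\rho\le C_\eta\,\varepsilon^{1-\eta}\qquad\text{for all }\theta,\theta'\in\mathcal C .
$$

For uniformly bounded nonnegative quantities, we write $x\preceq y$ if $x\le C_\eta y^{1-\eta}$ for every $\eta\in(0,1)$. This relation is transitive. We use two further properties.

* **Interpolation.** If $v$ ranges over a set that is bounded in every $C^m$, on $[0,T]$, on $\mathbb T^d$ or on their product, then $\|v\|_{C^k}\preceq\|v\|_{L^2}$ for every $k$. This follows from the Gagliardo–Nirenberg inequalities.
* **Absorption.** If $x\preceq y+y^\vartheta x^{1-\vartheta}$ for a fixed $\vartheta\in(0,1)$, then $x\preceq y$. Indeed, either $x\le Cy^{1-\eta}$ or $x^{\vartheta+\eta(1-\vartheta)}\le Cy^{\vartheta(1-\eta)}$, and we may take $\eta$ small.

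The proof rests on three lemmas. The first says that finitely many forecasts suffice to read off a differential operator.

**Lemma 5.2.** *There are a finite set $\mathcal F\subset C^\infty(\mathbb T^d)$ and a constant $C$ with the following property. For every $\theta\in\mathcal C$, every $t$, and every operator $B=\sum_{|\gamma|\le2}b_\gamma\partial^\gamma$ with continuous coefficients,*
$$
\max_\gamma\|b_\gamma\|_\infty\le C\min\Big\{\max_{f\in\mathcal F}\|BP_{t,T}f\|_\infty,\ \max_{f\in\mathcal F}\|BP^*_{0,t}f\|_\infty\Big\}.
$$

*Proof.* Consider the compact set of tuples $(\theta,t,x,b)$, where $b=(b_\gamma)$ is a unit vector. The distribution $\lambda:\psi\mapsto\sum_\gamma b_\gamma\partial^\gamma\psi(x)$ is nonzero. By Lemma 4.2, there are smooth $f_1,f_2$ with $\lambda(P_{t,T}f_1)\ne0$ and $\lambda(P^*_{0,t}f_2)\ne0$.

Both expressions are continuous in the tuple, by (4) and the bounds of Section 2.3. They are therefore bounded away from zero on a neighbourhood of it. A finite subcover gives $\mathcal F$ and $C$. Apply the resulting bound at each $x$ to the vector $(b_\gamma(x))_\gamma$. ∎

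**Lemma 5.3.** *Let the framework be tame.*

1. *If $g$ ranges over a set that is bounded in every $C^m([0,T])$, then $\|g'\|_\infty\preceq\|g\|_\Gamma$.*
2. *There is $q<\infty$ such that every interval $I\subset[0,T]$ of length $h\le1$ contains an endpoint of a pair $(s,t)$ with $t-s\ge\delta$ and $e(s,t)\le C\varepsilon h^{-q}$.*

*Proof.* For (1), we may assume $g(0)=0$. Interpolation gives $\|g\|_{C^k}\preceq\|g'\|_\infty$. Insert this into (3) and use absorption.

For (2), let $B_I$ be the set of pairs with an endpoint in $I$. Take a rescaled bump function $0\le g\le1$ supported in $I$. It satisfies $\|g'\|_\infty\ge c/h$, $\|g\|_{C^k}\le Ch^{-k}$ and $\|g\|_\Gamma^2\le\Gamma(B_I)$. Thus (3) gives $\Gamma(B_I)\ge ch^{2q}$ with $q=k/\alpha$. Since $\int_{B_I}e^2\,d\Gamma\le\varepsilon^2$, some pair in $B_I$ has the required properties. ∎

For $f\in\mathcal F$, define
$$
\begin{aligned}
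u(t)&=P_{t,T}f, & z(t)&=P'_{t,T}f-u(t),\\
v(t)&=(P'_{0,t})^*f, & w(t)&=P^*_{0,t}f-v(t).
\end{aligned}
$$
These functions are bounded in every $C^m([0,T]\times\mathbb T^d)$. They satisfy $z(T)=0$, $w(0)=0$ and
$$
(\partial_t+L'_t)z=-D_tu,\qquad(\partial_t-L_t^*)w=-D_t^*v. \tag{8}
$$
The next lemma is the main step. It controls $z$ at the left endpoint of a pair and $w$ at the right endpoint.

**Lemma 5.4.** *Let the framework be tame, and put $\beta:=\varepsilon+\varepsilon^\vartheta\rho^{1-\vartheta}$ with $\vartheta$ from Lemma 4.2. For every $\eta\in(0,1)$, every $f\in\mathcal F$ and all $s,t$ with $t-s\ge\delta$,*
$$
\|z(s)\|+\|w(t)\|\le C_\eta\beta^{1-\eta}+Ce(s,t).
$$

*Proof.* For $\|\varphi\|\le1$, consider the scalar functions $g(\tau)=\langle\varphi,G(\tau)f\rangle$ and $g(\tau)=\langle\varphi,G(\tau)^*f\rangle$. They are bounded in every $C^m([0,T])$, by (7) and its adjoint version
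$$
\frac{d^j}{d\tau^j}G(\tau)^*f=P^*_{\tau,T}(\partial_\tau-L^*_\tau)^jv(\tau).
$$
By (2), they satisfy $\|g\|_\Gamma\le C\varepsilon$. Lemma 5.3 gives $\|g'\|_\infty\preceq\varepsilon$, uniformly in $\varphi$. Now
$$
P'_{0,t}z(t)=(G(T)-G(t))f,\qquad P^*_{s,T}w(s)=(G(0)-G(s))^*f .
$$
Taking the supremum over $\varphi$, we obtain
$$
\|P'_{0,t}z(t)\|+\|P^*_{s,T}w(s)\|\preceq\varepsilon .
$$
On the other hand, Duhamel's formula for (8) and interpolation give
$$
\|z(t)\|+\|w(s)\|\le C\|\theta'-\theta\|_{C^2}\preceq\rho .
$$
Inserting these two bounds into (6) yields
$$
\|P'_{s,t}z(t)\|+\|P^*_{s,t}w(s)\|\preceq\varepsilon^\vartheta\rho^{1-\vartheta}.
$$
The claim follows from the identities
$$
\begin{aligned}
z(s)&=P'_{s,t}z(t)+(P'_{s,t}-P_{s,t})u(t),\\
w(t)&=P^*_{s,t}w(s)-(P'_{s,t}-P_{s,t})^*v(s).\qquad∎
\end{aligned}
$$

*Proof of Theorem 5.1.* By Lemma 4.3, we may assume $\varepsilon>0$. Fix $\tau\in[0,T]$, a small $\eta>0$ and an integer $m\ge1/\eta$. Put $h=c\beta^\eta$, with $c$ small enough that $(4m+1)h\le\min(T,1)$.

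Choose a subinterval of $[0,T]$ of length $(4m+1)h$ containing $\tau$. Inside it, take $2m+1$ intervals of length $h$, separated by spaces of length $h$. By Lemma 5.3, each of them contains an endpoint of a pair with $e\le C\varepsilon h^{-q}$. At least $m+1$ of these endpoints are of the same kind, left or right. Call them $s_0,\dots,s_m$.

Suppose they are left endpoints. Lemma 5.4 gives, for all $f\in\mathcal F$ and all $j$,
$$
\|z(s_j)\|\le C\beta^{1-(q+1)\eta}.
$$
The Taylor polynomial of $z$ at $\tau$ of degree $m$ differs from $z$ at these points by at most $Ch^{m+1}$. The points are $h$-separated and lie within $(4m+1)h$ of $\tau$. Lagrange interpolation of this polynomial therefore gives
$$
\|z(\tau)\|+h\|\partial_tz(\tau)\|\le C\big(\beta^{1-(q+1)\eta}+h^{m+1}\big).
$$
Divide by $h$, use $h^m\le C\beta$, and interpolate in the space variable. We obtain
$$
\|z(\tau)\|_{C^2}+\|\partial_tz(\tau)\|_\infty\le C\beta^{1-(q+3)\eta}.
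$$
By (8), the same bound holds for $\|D_\tau P_{\tau,T}f\|_\infty$. By Lemma 5.2, it holds for $\|\theta'_\tau-\theta_\tau\|_\infty$.

Suppose instead that they are right endpoints. The same argument for $w$ bounds $\|D_\tau^*(P'_{0,\tau})^*f\|_\infty$, and hence the coefficients of $D^*_\tau$. Its second-order coefficient is $\frac12(\Sigma'-\Sigma)$, and its first-order coefficient is $\operatorname{div}(\Sigma'-\Sigma)-(\mu'-\mu)$. One more interpolation controls the divergence, and gives
$$
\|\theta'_\tau-\theta_\tau\|_\infty\le C\beta^{1-(q+4)\eta}.
$$

In both cases the constants are independent of $\tau$, and $q$ is independent of $\eta$. Hence $\rho\preceq\beta=\varepsilon+\varepsilon^\vartheta\rho^{1-\vartheta}$, and absorption completes the proof. ∎

## 6 The Generative Procedure

Fix a starting point $(\bar t,x)$. It may be $(0,x_0)$ or the last observation of a history to be continued. We run the continuous-time Euler–Maruyama scheme from this point, with coefficients $\hat\theta_N$ and step size $h_N\to0$. Periodic coefficients are lifted to $\mathbb R^d$.

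Let $\hat Q_N$ be the law of the generated path given the training set. Let $Q^\theta$ be the law of the true solution $Y$ started at $(\bar t,x)$. We compare them in the Wasserstein distance $\mathcal W_2$ for the supremum norm on paths.

The coefficients in $\mathcal C$ and the square roots of their diffusion matrices are uniformly Lipschitz. Drive both processes by the same Brownian motion. The usual Euler estimate and Gronwall's lemma give
$$
\mathcal W_2(\hat Q_N,Q^\theta)^2\le Ch_N+C\int_{\bar t}^T\mathbb E_Y\big[|\hat\theta_N-\theta|^2(t,Y_t)\big]\,dt. \tag{9}
$$

### 6.1 Convergence of the Sampling Scheme

**Theorem 6.1.** *Let Assumptions 1 and 2 hold, on $\mathbb R^d$ or $\mathbb T^d$, and let the framework be connected. Then, almost surely, $\hat\theta_N\to\theta$ locally uniformly and $\mathcal W_2(\hat Q_N,Q^\theta)\to0$.*

*Proof.* By stability of Lipschitz SDEs, $\theta'\mapsto\ell(\theta')$ is continuous on the compact set $\mathcal C$. It is bounded by the integrable variable $Cn$. The uniform law of large numbers applies, so $R(\hat\theta_N)\to0$ almost surely.

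The function $R$ is continuous. By (5), positivity of $p_s$ and Lemma 4.3, it vanishes only at $\theta$. Compactness gives $\hat\theta_N\to\theta$. The second claim follows from (9) and dominated convergence. ∎

### 6.2 The Rate Dichotomy

**Theorem 6.2.** *Let Assumptions 1–3 hold.*

1. *Suppose the framework is tame and $h_N\le1/N$. For every class $\mathcal C$ and every $\eta>0$, uniformly in $\theta\in\mathcal C$ and in the starting point,*
$$
\mathbb E\|\hat\theta_N-\theta\|_\infty+\mathbb E\,\mathcal W_2(\hat Q_N,Q^\theta)\le C_\eta N^{-1/2+\eta}.
$$
2. *Suppose the framework is not tame. Then there is a class $\mathcal C$ such that, for every $\gamma>0$,*
$$
\limsup_{N\to\infty}\,N^\gamma\inf_{\tilde Q_N}\sup_{\theta\in\mathcal C}\mathbb E\,\mathcal W_2(\tilde Q_N,Q^\theta)=\infty .
$$
*Here $\nu$ is uniform, the starting point is $(0,0)$, and the infimum is over all estimators based on $N$ paths. The same statement holds for estimating $\theta$ in the supremum norm.*

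*Proof of (1).* We first bound the excess loss. The sum defining $\ell$ has at most $T/\delta$ terms. Hence $U=\ell(\theta')-\ell(\theta)$ satisfies $|U|\le C$ and $\mathbb E[U^2]\le CR(\theta')$. Write $\hat R_N(\theta')$ for its empirical mean. Bernstein's inequality gives
$$
\mathbb P\big(\tfrac12R(\theta')-\hat R_N(\theta')\ge y\big)\le e^{-cNy}\qquad\text{for }y>0 .
$$
By (4) and the embedding $H^r\subset C^2$, the loss is Lipschitz in $\theta'$ for the supremum norm. For every $m$, the class $\mathcal C$ has a $1/N$-net of logarithmic cardinality at most $C_mN^{(d+1)/m}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). A union bound over this net, together with $\hat R_N(\hat\theta_N)\le1/N$, yields
$$
\mathbb E\,R(\hat\theta_N)\le C_mN^{-1+(d+1)/m}. \tag{10}
$$

Next we compare $R$ with $\varepsilon$. Let $e_r(s,t)$ be the norm of $P'_{s,t}-P_{s,t}$ from $H^r$ to $L^2$. Since $p_s\ge c$, formula (5) gives $\int e_r^2\,d\Gamma\le CR(\theta')$. Split a function into its frequencies below and above $M\ge1$. The smoothing bound of Section 2.3 shows that, for $t-s\ge\delta$ and every $m$,
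$$
e(s,t)\le CM^re_r(s,t)+C_mM^{-m}.
$$
Thus $\varepsilon\le CM^rR(\theta')^{1/2}+C_mM^{-m}$, and optimizing over $M$ gives $\varepsilon\preceq R(\theta')^{1/2}$. By Theorem 5.1,
$$
\|\theta'-\theta\|_\infty\preceq R(\theta')^{1/2}\qquad\text{for all }\theta'\in\mathcal C. \tag{11}
$$
Combine (9), (10), (11) and Jensen's inequality.

*Proof of (2).* For smooth $g$, let $\theta^g$ have drift $(g'(t),0,\dots,0)$ and $\Sigma=I$. Given the observation times, $X_{t_1}$ is uniform. The subsequent increments are independent wrapped Gaussians, whose means in the first coordinate are $g(t_{k+1})-g(t_k)$. The relative entropy between the laws of $N$ paths under $\theta^g$ and $\theta^0$ is therefore at most
$$
\frac{N\|g\|_\Gamma^2}{2\delta}.
$$
Moreover, $\|\theta^g-\theta^0\|_\infty=\|g'\|_\infty$. If $\|g\|_{C^2}\le1$, comparing the means of the lifted processes gives
$$
\mathcal W_2(Q^{\theta^g},Q^{\theta^0})\ge\sup_t|g(t)-g(0)|\ge c\|g'\|_\infty^2 .
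$$

Since (3) fails, for every $k\ge2$ there is a smooth $g_k$ with
$$
\|g_k\|_{C^k}=1,\qquad\|g_k'\|_\infty>k\,\|g_k\|_\Gamma^{1/k}.
$$
The sequence $(g_k)$ is bounded in each $C^m$, because only finitely many indices are smaller than $m$. So a single class contains $\theta^0$ and all $\theta^{g_k}$.

If some $g_k$ is invisible, both minimax risks are bounded away from zero. Otherwise put $N_k=\lceil\|g_k\|_\Gamma^{-2}\rceil$, which tends to infinity because $\|g_k\|_\Gamma<k^{-k}$. At this sample size the relative entropy is at most $1/\delta$. The two-point bound (Tsybakov, 2009, Theorem 2.2) shows that both minimax risks are at least
$$
c\|g_k'\|_\infty^2\ge cN_k^{-1/k},
$$
with $c$ independent of $k$. This proves the claim. ∎

**Remark 6.3.** The exponent $1/2$ in part (1) cannot be improved. This follows from the same two-point argument with $g(t)=t/\sqrt N$.

**Remark 6.4.** The stability estimate also applies to an unconstrained NJODE trained to predict $\Phi(X)$ from the last observation. Suppose its prediction is within distance $y$ of $F^\theta$ in $L^2(\Gamma\otimes dx;H^{-r})$, and choose $\theta'\in\mathcal C$ with $F^{\theta'}$ closest to it. Then $F^{\theta'}$ is within $2y$ of $F^\theta$. For a tame framework, the proof of (11) gives $\|\theta'-\theta\|_\infty\preceq y$.

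## 7 Examples

### 7.1 Two Gap Lengths

Let $0<a<b\le T$. Draw $t_1$ uniformly from $(0,b)$. Choose each later gap to be $a$ or $b$ by a fair coin, and stop when the next time would exceed $T$. The intensity of the observation times is bounded above and below on $[0,T]$. Hence $\|g\|_\Gamma^2$ is comparable to $\mathcal E_a(g)+\mathcal E_b(g)$, where
$$
\mathcal E_a(g):=\int_0^{T-a}|g(s+a)-g(s)|^2\,ds .
$$

**Proposition 7.1.** *This framework is connected if and only if $a/b$ is irrational and $T\ge a+b$. It is tame if and only if, in addition, $a/b$ is not a Liouville number.*

*Proof.* If $a/b$ is rational, any smooth function with both periods is invisible. So let $a/b$ be irrational. Let $S$ be the rotation by $a$ on the circle $[0,a+b)$, so that $Ss=s+a$ for $s<b$ and $Ss=s-b$ otherwise.

Suppose $T<a+b$. Every observed pair has the form $\{s,Ss\}$, with both points outside the arc $J=(T,a+b)$. Choose $s_0\in(0,T)$ whose orbit avoids $0$ and $T$. Let $j_-<0<j_+$ be the indices closest to zero with $S^js_0\in J$. For a bump function $\psi$ with sufficiently small support around $s_0$, put
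$$
g=\sum_{j_-<j<j_+}\psi\circ S^{-j}.
$$
This function is smooth and nonconstant on $[0,T]$. The difference
$$
g(Ss)-g(s)=\psi(S^{-j_-}s)-\psi(S^{-j_+}Ss)
$$
vanishes when neither $s$ nor $Ss$ lies in $J$. Thus $g$ is invisible.

Suppose $T\ge a+b$. Let $\hat g_j$ be the Fourier coefficients of $g$ restricted to $[0,a+b)$, and put $\omega=a/(a+b)$. Parseval's identity gives
$$
(a+b)\sum_j|e^{2\pi ij\omega}-1|^2|\hat g_j|^2=\int_0^{a+b}|g\circ S-g|^2\le\mathcal E_a(g)+\mathcal E_b(g). \tag{12}
$$
An invisible $g$ is therefore constant on $[0,a+b)$. By $a$-periodicity it is constant on $[0,T]$.

If $a/b$ is not Liouville, neither is $\omega$. Then $|e^{2\pi ij\omega}-1|\ge c|j|^{-p}$ for some $p$ and all $j\ne0$. Let $\|g\|_{C^2}\le1$, so that $|\hat g_j|\le C/|j|$. By (12), for every $M\ge1$,
$$
\int_0^{a+b}|g-\hat g_0|^2\le CM^{2p}\big(\mathcal E_a(g)+\mathcal E_b(g)\big)+C/M .
$$
At most $T/a$ translations by $a$ extend this bound to $[0,T]$. Optimize over $M$, and use the interpolation inequality $\|g'\|_\infty\le C\|g-\hat g_0\|_{L^2(0,T)}^{2/5}$. This gives (3) with $k=2$.

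If $a/b$ is Liouville, then for every $m$ there are infinitely many $j$ with $\operatorname{dist}(jb/a,\mathbb Z)\le j^{-m}$. For such $j$, the function $g(t)=\cos(2\pi jt/a)$ satisfies $\|g\|_\Gamma\le Cj^{-m}$, $\|g\|_{C^k}\le Cj^k$ and $\|g'\|_\infty\ge cj$. This contradicts (3) once $m>k/\alpha$. ∎

Gaps of lengths $1$ and $2$ thus fail to identify all diffusions, however long the horizon. Gaps of lengths $1$ and $\sqrt2$ identify them as soon as $T\ge1+\sqrt2$, and on the torus they give the nearly parametric rate of Theorem 6.2.

### 7.2 Dead Time with Jitter

Suppose all gaps are at least $\delta$. Suppose also that $\Gamma$ dominates a positive multiple of Lebesgue measure on $\{(s,t)\in[0,T]^2:\delta\le t-s\le\delta'\}$, for some $\delta'>\delta$. If $T<2\delta$, no pair has an endpoint in $(T-\delta,\delta)$, so the framework is not connected.

If $T>2\delta$, it is tame, however small the jitter $\delta'-\delta$. To see this, choose a quadratic irrational $\lambda>1$ and $\delta''>\delta$ with $\lambda\delta''\le\delta'$ and $(1+\lambda)\delta''\le T$. By averaging, every $g$ admits some $a\in[\delta,\delta'']$ with
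$$
\mathcal E_a(g)+\mathcal E_{\lambda a}(g)\le C\|g\|_\Gamma^2 .
$$
The estimate in the proof of Proposition 7.1 is uniform in these $a$, and (3) follows.

### 7.3 Arbitrarily Short Gaps

Crowell et al. assume that each gap takes each of the values $\delta_i\downarrow0$ with positive conditional probability. The finite sums $s<T$ of these values are dense in $[0,T]$. Each pair $(s,s+\delta_i)$ within the horizon is an atom of $\Gamma$. An invisible smooth function therefore has $g'(s)=0$ on a dense set, and is constant. Their assumption is thus a special case of connectedness, and Theorem 6.1 applies to it.
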